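# The √(κd) rate of subsampled proximal Newton methods is optimal in small memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsampled proximal Newton method of Liu, Hsieh, Lee and Sun minimizes a regularized finite sum by reading $\tilde O((n+\sqrt{\kappa d})\log\frac1\epsilon)$ rows of an $n\times d$ data matrix, where $\kappa$ is the condition number. We prove that $\Omega(\sqrt{\kappa d}\log\frac1\epsilon)$ reads are necessary, already for the squared loss, for every randomized method with at most $c\,\epsilon(d/\kappa)^2d^{4/3}$ bits of memory, provided this quantity is at least $d\log d$. The method may choose each row adaptively, start from an arbitrary precomputed summary of the data, and call the proximal operator many times for free. The main step shows that a short summary does not help an adaptive reader locate the rows on which a new point has a large residual. Its proof uses a correlation inequality of the kind introduced for the Gap-Hamming problem.

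## 1 Introduction

This paper concerns regularized linear models,
$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^n f_i(x_i^\top w)+R(w),\tag{1}$$
in which the rows $x_i$ are the data, the $f_i$ are smooth convex losses, and the convex regularizer $R$ is available through its proximal operator. For a lower bound it is enough to treat $f_i(t)=t^2/2$:
$$F(w)=\tfrac12\|w\|_H^2+R(w),\qquad H=\sum_{i=1}^n x_ix_i^\top,\qquad \kappa=\frac{\operatorname{tr}H}{\lambda_{\min}(H)}.\tag{2}$$
Every proximal Newton subproblem for (1) also has this form, after the rows are rescaled and the linear term is moved into $R$.

Accelerated variance-reduced methods solve (2) with $\tilde O((n+\sqrt{\kappa n})\log\frac1\epsilon)$ row reads. Liu et al. (2017) replace $\sqrt{\kappa n}$ by $\sqrt{\kappa d}$. They select $\tilde O(d)$ rows by leverage scores, and their inner solver rereads each of them about $\sqrt{\kappa/d}$ times per digit of accuracy.

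We ask whether this rereading is necessary. Their subsample ignores $R$. A method that explored $R$ thoroughly and kept an index of the data might be able to go directly to the rows that matter. Classical oracle lower bounds cannot exclude this, because a single pass reveals $H$. However, storing $H$ takes $d^2$ numbers, while the subsampled method needs only $\tilde O(d)$ once its rows are chosen. The natural comparison is therefore with all methods of similar memory.

We show that the rereading is necessary. There is an absolute constant $c$ such that, whenever $\kappa\ge d/c$, $\epsilon\le c$ and
$$d\log d\ \le\ S\ \le\ c\,\epsilon\,(d/\kappa)^2d^{4/3},$$
every method with $S$ bits of memory needs
$$\Omega\big(n+\sqrt{\kappa d}\,\log(1/\epsilon)\big)$$
row reads. This covers memory $\tilde O(d)$ for $\kappa$ almost as large as $d^{7/6}$. It also covers, for example, $S=d^{1.1}$ with $\kappa\le d^{1.1}$ and $\epsilon\ge d^{-0.02}$. There is no span assumption and no restriction on the order of the reads.

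In this range the bound of Liu et al. is thus optimal up to its hidden logarithms. Their bound is proved in exact arithmetic, so the comparison uses the usual convention of polylogarithmically many bits per stored number. The lower bound itself is unconditional.

Section 2 gives the model and the hard instance, and Section 3 reviews earlier work. Section 4 contains the analysis and the formal result, Theorem 9. The lemmas are proved in the appendices.

## 2 Small-memory methods and a hard regularizer

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** A *method with memory $S$* proceeds in steps and carries a state of $S$ bits from one step to the next. Its initial state may be any function of the data. In a step it reads one row of its choice exactly, and makes at most $e^{S/d}$ evaluations of $R$ or of $\operatorname{prox}_{\alpha R}$, with any $\alpha>0$ and in any order. These limits apply whatever answers it receives. Within a step, real computation and scratch space are unlimited. The step number and an infinite random string are always available. A step ends with a new state or with the output $\hat w\in\mathbb R^d$. All maps are measurable.

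The initial state can hold, for instance, leverage scores, the indices and weights of a subsample, or a sketch.

**Assumption 2.** We have $d=4k$ for an integer $k\ge1$, $\kappa\ge d/c$, $0<\epsilon\le c$, and $d\log d\le S\le c\,\epsilon(d/\kappa)^2d^{4/3}$. Here $c>0$ is a sufficiently small absolute constant.

Set
$$\mu=\frac{d}{2(\kappa-d)},\quad N=\Big\lfloor\frac{\log(1/\epsilon)}{1024\sqrt\mu}\Big\rfloor,\quad \eta=\mu^{3/4}\epsilon^{3/8},\quad m=2\Big\lceil\frac{5000\sqrt S}{\eta^2}\Big\rceil,\quad q=\Big\lfloor\frac k{400}\Big\rfloor .$$

**The data.** Write $w=(w',w'')\in\mathbb R^{2k}\times\mathbb R^{2k}$. Let $A,B\in\mathbb R^{k\times2k}$ be independent Haar-distributed matrices with orthonormal rows $a_i$ and $b_i$. The data consist of $x_i=(a_i,-b_i)$ for $i\le k$, the $d$ rows $\sqrt\mu\,e_1,\dots,\sqrt\mu\,e_d$, and any number of zero rows. Then
$$\mu\|w\|^2\le\|w\|_H^2=\|Aw'-Bw''\|^2+\mu\|w\|^2\le3\|w\|^2,$$
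and the condition number is exactly $\kappa$.

**The regularizer.** Independently of the data, draw uniformly random disjoint $m$-element sets $I_1,\dots,I_{2N}\subset[k]$. Let $s_j\in\mathbb R^k$ have independent uniform entries $\pm m^{-1/2}$ on $I_j$ and zeros elsewhere. Let the $\xi_j\sim\mathcal N(0,\mathrm{Id}_{2k})$ be independent. We call $(s_j,\xi_j)$ *level $j$*, and we add a last level with $I_{2N+1}=\emptyset$, $s_{2N+1}=0$ and $\xi_{2N+1}=0$. Put
$$v_j=A^\top s_j+\frac{\eta}{\sqrt k}\,\xi_j .$$
For $\Theta\subseteq I_j$, let $s_{j,\Theta}$ be $s_j$ with the entries outside $\Theta$ set to zero, and define
$$z_{j,\Theta}=\sum_{l<j}(A^\top s_l,B^\top s_l)+(v_j,\,B^\top s_{j,\Theta}),\qquad r_{j,\Theta}=\eta\Big(6(2N+1-j)-\frac{|\Theta|}m\Big).$$
Let $K$ be the convex hull of the closed balls with centers $z_{j,\Theta}$ and radii $r_{j,\Theta}$, over all $j\le2N+1$ and all $\Theta\subseteq I_j$ with $|\Theta|\le m/2$. Our regularizer is
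$$R(w)=\operatorname{dist}(w,K).$$
It is convex and 1-Lipschitz. One Euclidean projection onto $K$ gives its value and its proximal operator, so we let the method request projections instead.

The idea is as follows. At a level-$j$ center, the vector $Aw'-Bw''$ is concentrated on the unknown set $I_j$. To see the next level, a method has to cancel more than half of these entries, and for that it has to find the corresponding rows. The decreasing radii hide what it has not found.

To make this precise, we run the method in stages $j=1,\dots,N$ against smaller bodies. For $O\subseteq[k]$, let $K_j(O)\subseteq K$ be the convex hull of the balls of levels below $j$ and the level-$j$ balls with $\Theta\subseteq O$. A *configuration* is a state together with a step number.

> **Algorithm 1: stage $j$ of the simulation**
>
> **Input:** a configuration $M$ (the initial one if $j=1$).
>
> 1. Set $O=I_1\cup\dots\cup I_{j-1}$. The indices in $O$ are called *open*.
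> 2. Run the method from $M$ for $q$ steps, or until it outputs, and serve its requests as follows.
>    - *Read of row $i$.* Return the row. If $i\le k$, add $i$ to $O$.
>    - *Projection of $\zeta$.* Let $P$ be the projection of $\zeta$ onto $K_j(O)$, and let $y=\zeta-P$. For $i\in[k]\setminus O$ in increasing order, *test* whether $|\langle b_i,y''\rangle|>\eta\|y\|/\sqrt m$. At the first positive test, add $i$ to $O$ and restart the request. If no test is positive, return $P$ and call $y$ a *residual* of the stage.
>    - *Abort* the stage at its $q$-th positive test.
> 3. *Accept* the stage if it did not abort and $|O\cap I_j|\le m/2$.
> 4. If the stage is accepted, pass the new configuration to stage $j+1$. Otherwise discard the run and pass on $M$.

Once an accepted stage has produced an output, later stages do nothing and count as accepted. The analysis uses three properties of the simulation.

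1. The input $M$ of stage $j$ is a function of $A$, $B$, the random string and the levels below $j$. It takes at most $2^SN+1\le e^{2S}$ values.
2. Stage $j$ uses no level above $j$. It sees $A$ only through $M$, $v_j$ and the open rows. It sees $B$ only through $M$, the open rows and the tests. It sees $s_j$ only through $v_j$ and the open entries of $s_j$.
3. We always have $|O|\le2Nm+2q\le k/100$, by (4) below.

## 3 Related work

### 3.1 First-order and Newton-type methods

The rate $n+\sqrt{\kappa n}$ is attained by Catalyst (Lin et al., 2015) and Katyusha (Allen-Zhu, 2017). The improvement to $n+\sqrt{\kappa d}$ is due to Agarwal et al. (2017) for smooth problems and to Liu et al. (2017) for composite ones. Agarwal et al. (2020) treat regression with the trace condition number used here. If $\kappa$ is instead defined through the largest component smoothness, it changes by a factor of at most 5 on our unpadded instance.

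Woodworth and Srebro (2016) show that $n+\sqrt{\kappa n}$ is optimal for general components in very high dimension. Such a component cannot be learned in one access, whereas a row can. The bounds of Lan and Zhou (2018), and those of Arjevani and Shamir (2017) for second-order methods, restrict both the form of the iterates and the choice of indices.

### 3.2 Memory lower bounds

Sharan et al. (2019) proved that streaming Gaussian regression with subquadratic memory needs $\Omega(d\log\log\frac1\epsilon)$ samples. This was recently improved to $\Omega(d\log\frac1\epsilon)$ (OpenAI, 2026). These bounds do not grow with $\kappa$, and the learner cannot choose its samples. Sharan et al. also ask for trade-offs when $O(d)$ examples sit in read-only memory and each download is charged. Theorem 9 gives a sharp answer for regularized regression. It does not answer their question for $R=0$.

Marsden et al. (2022) and later work, such as Menart et al. (2026), prove memory–query trade-offs for nonsmooth functions given by a subgradient oracle. They count calls to the nonsmooth function, which are not charged here. We know of no published lower bound polynomial in $\kappa$ for unrestricted adaptive row access.

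### 3.3 Techniques and tools

Our construction uses the classical chain quadratic (Nesterov, 2004). Hiding the later links of a chain behind a rotation-invariant term follows the wall function of Bubeck et al. (2019). Revealing all but a small set of memory cells is a device from preprocessing lower bounds (Yao, 1990). Lemma 3 is an entropy version of the Gaussian correlation inequality of Chakrabarti and Regev (2012), and the idea of averaging over the sign of the correlation is theirs. See also Hadar et al. (2019).

We use the Donsker–Varadhan inequality, basic properties of relative entropy, and the following facts.

- **(T1)** If the law of $X$ has relative entropy $h$ with respect to $\mathcal N(0,\mathrm{Id})$, then $X$ can be coupled with $G\sim\mathcal N(0,\mathrm{Id})$ so that $\mathbb E\|X-G\|^2\le2h$ (Talagrand, 1996).
- **(T2)** If $G,G'$ are jointly Gaussian standard vectors with $\mathbb E\,GG'^\top=\rho\,\mathrm{Id}$, then $|\operatorname{Cov}(\phi(G),\psi(G'))|\le|\rho|\sqrt{\operatorname{Var}\phi(G)\operatorname{Var}\psi(G')}$ for square-integrable $\phi,\psi$ (Gebelein, 1941).
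- **(T3)** If $b$ is uniform on the unit sphere of $\mathbb R^D$ and $\|e\|\le1$, then $\Pr(|\langle b,e\rangle|>\gamma)\le2\exp(-D\gamma^2/2)$ (Ball, 1997, Lemma 2.2).
- **(T4)** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4).

## 4 Lower bound analysis

### 4.1 Preliminaries

For small $c$, Assumption 2 forces $d$ to be large and gives
$$\frac d{2\kappa}\le\mu\le\frac d\kappa\le c,\qquad N\ge\frac{\log(1/\epsilon)}{2048\sqrt\mu}\ge\frac1{\sqrt\mu},\qquad 25N\eta\le\frac{\mu^{1/4}\epsilon^{1/4}}{64},\tag{3}$$
$$\eta^2m\ge10^4\sqrt S,\qquad \frac{\eta^2k}m\ge10^5\,\frac Sd,\qquad 2Nm\le q,\qquad q\ge\frac d{2000}.\tag{4}$$
The last bound in (3) holds because $\epsilon^{1/8}\log(1/\epsilon)\to0$. For the second bound in (4), note that $S\le4c\,\eta^{8/3}d^{4/3}$ and $\eta^2m\le2\cdot10^4\sqrt S$. Hence
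$$\frac{\eta^2k}m\ge\frac{\eta^4d}{8\cdot10^4\sqrt S}\ge\frac{S/d}{8\cdot10^4(4c)^{3/2}}.$$
The third bound in (4) follows from the second and $N\eta\le1$. We also use $d\le e^{S/d}$ and $2k\le S\le k^2$.

The next lemma bounds from below the likelihood ratio for a Gaussian shift by $\pm\beta a$. The loss involves the sum of the two relative entropies, multiplied by $\rho^2$. Without the random sign there would be a further loss of order $|\rho|\sqrt{hh'}$, which is too large for our purpose.

**Lemma 3.** Let $a$ and $y$ be independent random vectors in $\mathbb R^D$. Suppose the law of $a$ has relative entropy $h<\infty$ with respect to the uniform law on the unit sphere, and the law of $y$ has relative entropy $h'<\infty$ with respect to $\mathcal N(0,\mathrm{Id})$. If $\rho^2\le\frac12$ and $\beta=\rho\sqrt D$, then
$$\log\mathbb E\big[e^{-\beta^2/2}\cosh(\beta\langle a,y\rangle)\big]\ \ge\ -\rho^2\Big(3(h+h'+1)+\tfrac12\big(D-\mathbb E\|y\|^2\big)+\tfrac12\beta^2\Big).$$

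### 4.2 Analysis across stages

Let $\mathcal E$ be the event that $\|\xi_j\|^2\le4k$ for all $j$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le2N/k\le1/400$.

Call $y$ *blind to level $l$* if
$$\sum_{i\in I_l}\big(|\langle a_i,y'\rangle|+|\langle b_i,y''\rangle|\big)\le\eta\sqrt m\,\|y\|.$$
In that case
$$|\langle y,(A^\top s_l,B^\top s_{l,\Theta})\rangle|\le\eta\|y\|\qquad\text{for all }\Theta\subseteq I_l.\tag{5}$$
A vector computed without level $l$ is almost always blind to it.

**Lemma 4.** Let $y$ be a function of the data, the random string and the levels up to $j$. For each $l>j$, the probability that $y$ is not blind to level $l$ is at most $e^{-600\sqrt S}$.

The minimizer $w^*$ of $F$, in contrast, has a substantial component on every level.

**Lemma 5.** On $\mathcal E$ we have $\|w^*\|_H\le2\mu^{1/4}$. Moreover, every $w$ that is blind to levels $N+1,\dots,2N$ satisfies $\|w-w^*\|_H\ge\mu^{1/4}\epsilon^{1/8}/4$.

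Blindness also makes accepted stages agree with the real run.

**Lemma 6.** Suppose that $\mathcal E$ holds, stage $j$ is accepted, and its residuals are blind to all levels above $j$. Then every projection returned in the stage is the true projection onto $K$.

### 4.3 Analysis within a stage

A stage can be rejected in two ways. The first is that the method recovers many rows from the projection oracle. A counting argument excludes this.

**Lemma 7.** Each stage aborts with probability at most $e^{-S}$.

The second is that the few rows it opens are unusually well chosen. This is the main difficulty, since each choice depends on $v_j$, on the memory and on all rows read so far.

**Lemma 8.** At the end of stage $j$, $\ \mathbb E\,|O\cap I_j|\le m/25$.

We can now state and prove the main result.

**Theorem 9.** Let Assumption 2 hold and let $n\ge5d/4$. There is a distribution over problems (2), with $n$ rows, condition number $\kappa$ and a convex 1-Lipschitz regularizer, that has the following property. Every method with memory $S$ that reads at most
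$$10^{-7}\sqrt{\kappa d}\,\log(1/\epsilon)$$
rows returns, with probability at least $2/3$, a point $\hat w$ with
$$\|\hat w-w^*\|_H>\epsilon\|w^*\|_H.$$
If $\epsilon\le d/\kappa$, then with probability at least $2/3$ also $F(\hat w)-F(w^*)>\epsilon\,(F(0)-F(w^*))$.

*Proof.* Use the instance and the simulation of Section 2. By Lemmas 7 and 8 and Markov's inequality, each stage is rejected with probability at most $e^{-S}+2/25\le1/10$. By Markov's inequality again, with probability at least $4/5$ at least $N/2$ stages are accepted.

Let $\tilde w$ be the output produced in an accepted stage, or $0$ if there is none. It uses no level above $N$. Apply Lemma 4 to $\tilde w$ and the levels above $N$, and to each residual and the levels above its stage. There are at most
$$2N(Nqe^{S/d}+1)\le e^{4S/d}\le e^{4\sqrt S}$$
such pairs. So with probability at least $1-\frac15-\frac1{400}-e^{-596\sqrt S}\ge\frac23$, at least $N/2$ stages are accepted, $\mathcal E$ holds, and all these vectors are blind as stated. Assume this from now on.

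By Lemma 6 and induction, the accepted stages form consecutive pieces of the real run. They cover at least $qN/2$ steps, or the whole run. By (3) and (4),
$$qN/2\ge10^{-7}\sqrt{\kappa d}\log(1/\epsilon),$$
so $\hat w=\tilde w$. Lemma 5 now gives
$$\|\hat w-w^*\|_H\ge\tfrac14\mu^{1/4}\epsilon^{1/8}>2\epsilon\mu^{1/4}\ge\epsilon\|w^*\|_H.$$

Finally, suppose $\epsilon\le d/\kappa$, so that $\mu\ge\epsilon/2$. Strong convexity gives
$$F(\hat w)-F(w^*)\ge\tfrac12\|\hat w-w^*\|_H^2\ge\sqrt\mu\,\epsilon^{1/4}/32>2\epsilon,$$
while $F(0)-F(w^*)\le\operatorname{dist}(0,K)\le\|v_1\|\le2$. ∎

**Corollary 10.** Under the same assumptions, consider a method with memory $S$ whose initial state does not depend on the data. Suppose it achieves $\|\hat w-w^*\|_H\le\epsilon\|w^*\|_H$ with probability $2/3$ on every problem (2) with $n$ rows and condition number at most $\kappa$. Then it reads $\Omega(n+\sqrt{\kappa d}\log\frac1\epsilon)$ rows in the worst case.

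*Proof.* Only the term $n$ remains. Take the rows $e_1,\dots,e_d$, then $n-d\ge n/5$ zero rows, and $R(w)=-w_1$. With probability $1/2$, replace a random zero row by $e_1$. This moves the minimizer from $e_1$ to $e_1/2$. After $T$ reads the success probability is at most $\frac12+\frac T{2(n-d)}$. ∎

The theorem also applies to inexact stopping rules of the type used by Liu et al. Suppose $r\in H\hat w+\partial R(\hat w)$ and $\|r\|_{H^{-1}}\le(1-\theta)\|\hat w\|_H$. Monotonicity of $\partial R$ gives $\|\hat w-w^*\|_H\le\frac{1-\theta}\theta\|w^*\|_H$. So for a constant $\theta$ close to 1, a single inexact Newton direction already costs $\Omega(\sqrt{\kappa d})$ reads.

## 5 Summary and discussion

For regularized linear models with a black-box proximal operator, $\sqrt{\kappa d}\log\frac1\epsilon$ row reads are unavoidable in the range of Assumption 2. Adaptive sampling, precomputed indices and extra proximal calls can save at most logarithmic factors over the subsampled proximal Newton method.

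The result has three limitations.

- It counts rows, so it is not a bound on the arithmetic of methods that inspect only parts of rows.
- The hard regularizer depends on the data. Nothing is claimed for a fixed choice such as the $\ell_1$ norm.
- We do not know how far the range of $\kappa$ and $S$ extends. The exponent $4/3$ comes from two competing requirements. Up to powers of $\eta$, Lemma 7 needs $S\lesssim d^2/m$ and Lemma 8 needs $S\lesssim m^2$. Some memory bound is necessary, since one pass suffices once $H$ can be stored.

## Appendix A. Proof of Lemma 3

Put $x=\sqrt D\,a$. Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^D$. By polar decomposition, $\chi a$ has relative entropy $h$ with respect to $\mathcal N(0,\mathrm{Id})$. Also
$$\mathbb E(\chi-\sqrt D)^2\le\mathbb E(\chi^2-D)^2/D=2.$$
By (T1), there are couplings $(x,G)$ and $(y,G')$ with standard Gaussians such that
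$$W:=(\mathbb E\|x-G\|^2)^{1/2}\le\sqrt{2h}+\sqrt2,\qquad W':=(\mathbb E\|y-G'\|^2)^{1/2}\le\sqrt{2h'}.$$
In particular, $(W+W')^2\le6(h+h'+1)$.

Join the couplings into a Markov chain $x-G-G'-y$ in which $(G,G')$ is jointly Gaussian with correlation $\rho$. Write $\mathbb E_\rho$ for expectation under this law. Put $\alpha=x-G$ and $\alpha'=y-G'$. Since $\mathbb E_\rho[G'\mid G,x]=\rho G$, and symmetrically,
$$\mathbb E_\rho\langle x,y\rangle=\rho D+\rho\,\mathbb E\langle G,\alpha\rangle+\rho\,\mathbb E\langle G',\alpha'\rangle+\mathbb E_\rho\langle\alpha,\alpha'\rangle.$$
Expanding $\|x\|^2=D$ and $\|y\|^2$ gives
$$2\mathbb E\langle G,\alpha\rangle=-W^2,\qquad 2\mathbb E\langle G',\alpha'\rangle=\mathbb E\|y\|^2-D-W'^2.$$
Apply (T2) to the coordinates of $\mathbb E[\alpha\mid G]$ and $\mathbb E[\alpha'\mid G']$, and sum using Cauchy–Schwarz. This gives
$$|\mathbb E_\rho\langle\alpha,\alpha'\rangle-\langle\mathbb Ex,\mathbb Ey\rangle|\le|\rho|WW'.$$
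Therefore, for either sign of $\rho$,
$$\rho\,\mathbb E_\rho\langle x,y\rangle\ge\rho\langle\mathbb Ex,\mathbb Ey\rangle+\frac{\rho^2}2\Big(D+\mathbb E\|y\|^2-(W+W')^2\Big).$$

By data processing, the mutual information of $x$ and $y$ under this law is at most
$$I(G;G')=-\tfrac D2\log(1-\rho^2)\le\tfrac D2(\rho^2+\rho^4).$$
The Donsker–Varadhan inequality now gives, for independent $x$ and $y$,
$$\log\mathbb E\,e^{\rho\langle x,y\rangle}\ge\rho\langle\mathbb Ex,\mathbb Ey\rangle+\frac{\rho^2}2\Big(\mathbb E\|y\|^2-(W+W')^2\Big)-\frac{\rho^4D}2.$$
Average the bounds for $\rho$ and $-\rho$. The linear term cancels. By concavity of the logarithm, the averaged left side is at most $\log\mathbb E\cosh(\beta\langle a,y\rangle)$. Subtracting $\beta^2/2=\rho^2D/2$ proves the lemma. ∎

## Appendix B. Proof of Lemma 4

Condition on everything that determines $y$, and assume $\|y\|=1$ and $l\le 2N$. Then $I_l$ is a uniform $m$-subset of a fixed pool of at least $k/2$ indices. Put $\omega_i=|\langle a_i,y'\rangle|+|\langle b_i,y''\rangle|$. We have $\sum_i\omega_i^2\le2$, so the average of $\omega_i$ over the pool is at most $2/\sqrt k$.

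Let $\theta=4/(\eta\sqrt m)$. The terms with $\omega_i>\theta$ sum to at most $2/\theta=\eta\sqrt m/2$. Let $Y$ be the sum of the other terms over $I_l$. By (T4) and the bound $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\,e^{Y/\theta}\le\exp\Big(\frac{4m}{\theta\sqrt k}\Big).$$
By (4), $4m/\sqrt k\le\eta\sqrt m/4$. Hence
$$\Pr(Y>\eta\sqrt m/2)\le\exp\Big(-\frac{\eta\sqrt m}{4\theta}\Big)=e^{-\eta^2m/16}\le e^{-600\sqrt S}.\qquad∎$$

## Appendix C. Proof of Lemma 5

**The unperturbed problem.** Let $K^0$ be the polytope obtained from $K$ by setting all radii and all $\xi_j$ to zero. Let $w^0$ minimize $\|\cdot\|_H$ on $K^0$.

Write a point $w\in K^0$ as a convex combination of centers, and let $t_j$ be the total weight on levels $j$ and above. For $j\le2N$ we have $\langle A^\top s_j,w'\rangle=t_j$. With $u_j=\langle B^\top s_j,w''\rangle$,
$$t_1=1,\qquad 0\le t_{j+1}\le u_j\le\tfrac12(t_j+t_{j+1})\quad(j\le2N).\tag{6}$$
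By Bessel's inequality,
$$\|w\|_H^2\ge\phi(t,u):=\sum_{j\le2N}\big[(t_j-u_j)^2+\mu t_j^2+\mu u_j^2\big].$$
Conversely, any $(t,u)$ satisfying (6) gives the point $\sum_j(t_jA^\top s_j,u_jB^\top s_j)$, for which equality holds. This point lies in $K^0$, because the average of $s_{j,\Theta}$ over $|\Theta|=m/2$ is $s_j/2$. So the pair $(t,u)$ of $w^0$ minimizes $\phi$ under (6).

By homogeneity, the minimum of the terms $j,\dots,2N$ of $\phi$ for given $t_j$ has the form $V_jt_j^2$, with $V_{2N+1}=0$. Taking $u_l=t_{l+1}=(1-\sqrt\mu)t_l$ shows $V_j\le3\sqrt\mu$. In particular $\|w^0\|_H^2\le3\sqrt\mu$.

At the optimum, suppose $t_j>0$ and write $t_{j+1}=(1-\lambda)t_j$. Comparing with the choice $u_j=t_{j+1}=t_j$ gives
$$\frac{\lambda^2}4+\mu+(\mu+V_{j+1})(1-\lambda)^2\le V_j\le2\mu+V_{j+1}.$$
Thus $\lambda\le8(\mu+V_{j+1})\le32\sqrt\mu$. Put $\tau=\epsilon^{1/8}$. It follows that
$$\langle A^\top s_j,(w^0)'\rangle\ge(1-32\sqrt\mu)^{2N}\ge e^{-128N\sqrt\mu}\ge\tau\qquad(j\le2N).\tag{7}$$

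**The perturbation.** On $\mathcal E$, the Euclidean Hausdorff distance between $K$ and $K^0$ is at most $12N\eta+2\eta$. In the $H$-norm it is therefore at most $\delta:=25N\eta$, and $\delta\le\mu^{1/4}\tau^2/64$ by (3).

Let $\bar w$ minimize $\|\cdot\|_H$ on $K$. Then $\|\bar w\|_H\le\|w^0\|_H+\delta\le2\mu^{1/4}$. The vector $-H\bar w$ is normal to $K$ at $\bar w$ and has length at most $2\sqrt3\mu^{1/4}\le1$. So it belongs to $\partial R(\bar w)$, and $w^*=\bar w$.

Test the optimality of $w^*$ against a point of $K$ within $H$-distance $\delta$ of $w^0$. This gives $\langle w^*,w^*-w^0\rangle_H\le\delta\|w^*\|_H$. Adding the symmetric inequality for $w^0$,
$$\|w^*-w^0\|_H^2\le4\mu^{1/4}\delta\le\sqrt\mu\,\tau^2/16.\tag{8}$$

**Blind points.** If $\|w\|_H>4\mu^{1/4}$, the claim is immediate. Otherwise $\|w\|\le4\mu^{-1/4}$. Then (5) with $\Theta=\emptyset$ gives $|\langle A^\top s_l,w'\rangle|\le4\eta\mu^{-1/4}\le\tau/2$ for $N<l\le2N$. By (7) and (3),
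$$\|w-w^0\|_H^2\ge\mu N\tau^2/4\ge\sqrt\mu\,\tau^2/4.$$
Together with (8), this yields $\|w-w^*\|_H\ge\mu^{1/4}\tau/4$. ∎

## Appendix D. Proof of Lemma 6

Consider a request answered by $P$ with residual $y$, and let $O$ be the open set at that moment. Since $P\in K$, it is enough to show $\langle y,z\rangle\le\langle y,P\rangle$ for all $z\in K$. This is trivial if $y=0$, so normalize $\|y\|=1$.

For every $\Theta\subseteq I_l$, of any size, put $\psi(l,\Theta)=\langle y,z_{l,\Theta}\rangle+r_{l,\Theta}$. This is the maximum of $\langle y,\cdot\rangle$ on the corresponding ball. It is at most $\langle y,P\rangle$ for the balls that generate $K_j(O)$, which include all balls of levels below $j$.

Let $\Theta\subseteq I_j$. All tests were negative, so removing an index $i\notin O$ from $\Theta$ changes the inner product by at most $\eta/m$. It also increases the radius by $\eta/m$. Acceptance implies $|O\cap I_j|\le m/2$, and hence
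$$\psi(j,\Theta)\le\psi(j,\Theta\cap O)\le\langle y,P\rangle.$$
This settles level $j$, and it holds for $\Theta=I_j$ as well.

For $l>j$ and $\Theta\subseteq I_l$,
$$z_{l,\Theta}-z_{j,I_j}=\sum_{j<p<l}(A^\top s_p,B^\top s_p)+(A^\top s_l,B^\top s_{l,\Theta})+\frac\eta{\sqrt k}(\xi_l-\xi_j,0).$$
By (5) and $\mathcal E$, the inner product of this vector with $y$ is at most $(l-j)\eta+4\eta$. On the other hand,
$$r_{j,I_j}-r_{l,\Theta}\ge6(l-j)\eta-\eta\ge(l-j)\eta+4\eta.$$
So $\psi(l,\Theta)\le\psi(j,I_j)\le\langle y,P\rangle$. ∎

## Appendix E. Proof of Lemma 7

Condition on $A$, the levels and the random string. The matrix $B$ is still Haar distributed. Run the stage from a fixed configuration, which need not be the actual one. It performs at most $kq(e^{S/d}+1)\le\frac12e^{3S/d}$ tests.

Fix a set $\mathcal T$ of $q$ positions in the sequence of tests. Consider the modified stage that ignores the true outcomes and declares a test positive exactly when its position is in $\mathcal T$. This process learns about $B$ only by opening whole rows. Given its history, an unopened $b_i$ is therefore uniform on the unit sphere of a subspace of dimension at least $k$. By (T3), each declared test is truly positive with conditional probability at most $2e^{-\eta^2k/(2m)}$.

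If the original stage aborts with positive tests at the positions $\mathcal T$, then the two processes coincide and all $q$ declared tests are truly positive. Take a union bound over $\mathcal T$ and over the at most $e^{2S}$ configurations. By (4), the probability that the stage aborts from some configuration is at most
$$e^{2S}\Big(e^{3S/d}\,e^{-\eta^2k/(2m)}\Big)^q\le\exp\Big(2S-\frac{49997}{2000}S\Big)\le e^{-S}.\qquad∎$$

## Appendix F. Proof of Lemma 8

Let $i^*$ be a uniformly random element of $I_j$. We must show $\Pr(i^*\in O)\le1/25$.

**Step 1: remove one planted row.** Let $s'$ be $s_j$ with entry $i^*$ set to zero. Condition on $s'$, $B$, the random string and the levels below $j$. The following are then independent:

- the Haar matrix $A$;
- the Gaussian vector $\xi_j$;
- the uniform sign $\sigma$ of the removed entry;
- the index $i^*$, which is uniform on $\Phi=[k]\setminus(I_1\cup\dots\cup I_{j-1}\cup\operatorname{supp}s')$.

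We have $|\Phi|\ge k/2$, and the configuration $M=M(A)$ is a function of $A$ alone. Put
$$\rho_0^2=\frac1{\eta^2m}\le\frac{10^{-4}}{\sqrt S},\qquad\beta=\rho_0\sqrt k.$$
Then $\beta^2\le\sqrt S$ and
$$v_j=A^\top s'+\frac\eta{\sqrt k}(\xi_j+\sigma\beta a_{i^*}).$$

For $y\in\mathbb R^{2k}$, let $O(A,y)$ be the final open set when the stage is run with $s'$ in place of $s_j$ and $A^\top s'+\eta y/\sqrt k$ in place of $v_j$. We call this the *null run*. It also satisfies $|O(A,y)|\le k/100$.

For $y=\xi_j+\sigma\beta a_{i^*}$, the null run coincides with the actual stage until $i^*$ is opened. The Gaussian shift formula therefore gives
$$\Pr(i\notin O\mid i^*=i)=\mathbb E\big[\mathbf 1\{i\notin O(A,y)\}\,\Lambda_i\big],\qquad\Lambda_i=e^{-\beta^2/2}\cosh(\beta\langle a_i,y\rangle),\tag{9}$$
where now $y\sim\mathcal N(0,\mathrm{Id}_{2k})$ is independent of $A$. It remains to show that, on average, $\Lambda_i$ is not much smaller than 1 on the rows that the null run leaves unopened.

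**Step 2: reveal all rows outside a small group.** Let $g=\lceil\sqrt S\rceil$. Partition $\Phi$ into at most $2k/\sqrt S$ groups of size at most $g$. Fix a group $U$ and condition on the rows $a_i$ with $i\notin U$. This fixes $A^\top s'$ and all balls of the earlier levels. Put $J=O(A,y)\cap U$, and write $A_J=(a_i)_{i\in J}$.

For a configuration $M_0$ and a set $J_0\subseteq U$, let $\mathcal B(M_0,J_0,A_{J_0})$ be the set of $y$ for which the null run started at $M_0$ opens exactly $J_0$ within $U$. This set does not depend on the rows in $U\setminus J_0$, because the run never uses a row of $U$ before opening it. Thus
$$\{M=M_0,\ J=J_0\}=\{M(A)=M_0\}\cap\{y\in\mathcal B(M_0,J_0,A_{J_0})\}.$$

Let $\mathcal G$ be generated by $(M,J,A_J)$. By this product structure, $A_{U\setminus J}$ and $y$ are independent given $\mathcal G$. On $\{M=M_0,J=J_0\}$ their conditional laws are as follows.

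- The rows $A_{U\setminus J}$ form a Haar frame orthogonal to the known rows, conditioned on an event of probability $\pi=\Pr(M=M_0\mid A_{J_0})$.
- The vector $y$ is a standard Gaussian conditioned on $\mathcal B(M_0,J_0,A_{J_0})$. Call the Gaussian measure of this set $\pi'$.

Each pair $(M_0,J_0)$ contributes at most 1 to $\mathbb E[1/\pi]$. Given $A$, each $J_0$ contributes at most 1 to $\mathbb E[1/\pi']$. By Jensen's inequality,
$$\mathbb E\log(1/\pi)\le2S+g,\qquad\mathbb E\log(1/\pi')\le g.\tag{10}$$

**Step 3: apply the correlation inequality.** For $i\in U\setminus J$, let $\mathcal G_i$ be generated by $\mathcal G$ and the rows of $U\setminus J$ with index below $i$. Let $E_i$ be the orthogonal complement of all rows known under $\mathcal G_i$. It contains $\ker A$, and its dimension $D_i$ lies between $k$ and $k+g$.

Let $h_i$ be the relative entropy of the law of $a_i$ given $\mathcal G_i$ with respect to the uniform law on the unit sphere of $E_i$. The chain rule gives
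$$\mathbb E\Big[\sum_{i\in U\setminus J}h_i\ \Big|\ \mathcal G\Big]=\log(1/\pi).\tag{11}$$

Given $\mathcal G_i$, the projection $P_{E_i}y$ is independent of $a_i$. It has relative entropy at most $\log(1/\pi')$ with respect to the standard Gaussian on $E_i$. Furthermore,
$$D_i-\|P_{E_i}y\|^2\le Z:=g+\big|\,k-\|P_{\ker A}y\|^2\big|.$$
Since $\|P_{\ker A}y\|^2$ is unconditionally $\chi^2_k$, we have $\mathbb EZ\le g+\sqrt{2k}$.

Apply Lemma 3 in $E_i$ with $\rho^2=\beta^2/D_i\le\rho_0^2$, and use $e^{-t}\ge1-t$. We obtain
$$\mathbb E[\Lambda_i\mid\mathcal G_i]\ge1-\rho_0^2\Big(3h_i+3\log\frac1{\pi'}+3+\tfrac12\mathbb E[Z\mid\mathcal G_i]+\tfrac12\beta^2\Big).$$
Sum over $i\in U\setminus J$ and use (10) and (11):
$$\mathbb E\sum_{i\in U\setminus J}\Lambda_i\ \ge\ \mathbb E|U\setminus J|-\rho_0^2\Big[3(2S+g)+g\Big(3g+3+\frac{g+\sqrt{2k}+\beta^2}2\Big)\Big].$$
Because $g\le2\sqrt S$, $2k\le S$ and $\beta^2\le\sqrt S$, the bracket is at most $35S$.

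**Step 4: sum over the groups.** Remove the conditioning on the rows outside $U$ and add the bounds for all groups. The total loss is at most $70\rho_0^2k\sqrt S\le k/100$. By (9) and $|O(A,y)|\le k/100$,
$$\sum_{i\in\Phi}\Pr(i\notin O\mid i^*=i)\ge|\Phi|-\frac k{50}.$$
Dividing by $|\Phi|\ge k/2$ gives $\Pr(i^*\in O)\le1/25$. ∎
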